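# Optimal Control Beyond the Lindblad Equation: Query Complexity of Stable Master Equations with Few Sparse Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. gave an efficient quantum algorithm for the optimal control of Lindblad dynamics and asked whether other master equations admit one. We answer this question for time-local master equations that have a constant number of constant-sparsity operators and known, bounded rates of either sign. Suppose that the solution remains a density operator and that every propagator has diamond norm at most $C$. For each fixed $C>1$, finding a stationary control over a time $T$, to sufficiently small inverse-polynomial precision, takes $\exp(\Theta(\sqrt T))$ quantum queries in the worst case. The lower bound holds even if the evolution from time zero is always a quantum channel. More generally, the exponent is $\Theta(\sqrt{T\ln C})$ whenever $C\le e^T$ and this quantity exceeds a large multiple of $\log T$.

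If instead the propagators never increase the trace norm, polynomially many queries suffice, even without complete positivity. Within this class of equations, a fixed bound on the propagators therefore guarantees query-efficient control exactly when the bound is one.

## 1 Introduction

An environment with memory can return information to the system it acts on. In a time-local description, this effect appears as negative decay rates [2–4]. We study the controlled $n$-qubit equation

$$
\frac{d}{dt}\rho=\mathcal L_u(t)(\rho):=-i\Big[H_0+\sum_{\beta=1}^{n_c}u_\beta(t)\mu_\beta,\rho\Big]+\sum_{j=1}^m\gamma_j(t)\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),\tag{1}
$$

with real rates $\gamma_j(t)$ and $\rho(0)=\rho_0$. The objective to be maximized is

$$
f(u)=J(u)-\alpha\|u\|^2,\qquad J(u)=\operatorname{tr}\big(\mathscr O\rho(T)\big),\tag{2}
$$

where $\|u\|$ is the $L^2$ norm. A control is *$\epsilon$-stationary* if its $L^2$ gradient satisfies $\|\nabla f(u)\|\le\epsilon$.

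When all rates equal one, this is the problem that He, Li, Li, Li, Wang and Wang [1] solve with polynomially many queries. Their first open question asks whether efficient algorithms exist beyond the Lindblad equation. Their analysis suggests a natural candidate class, since its bounds on the derivatives of $J$ come from a norm bound on the propagators. One might hope that such stability is all that is needed.

Let $\Phi_u(t,s)$ be the propagator of (1) from time $s$ to time $t$. We call the equation *$C$-stable* if $\|\Phi_u(t,s)\|_\diamond\le C$ for all $u$ and all $0\le s\le t\le T$. We call it *contractive* if all these propagators have induced trace norm at most one. Contractivity is equivalent to positivity of the propagators, also known as P-divisibility [4]. It does not imply complete positivity.

We make the following **standing assumptions**. The operators $H_0,\mu_\beta,L_j,\mathscr O$ are time-independent and have norm at most one. They are given by sparse-access oracles, which return the possible nonzero positions in a row or column and the value at a position. A copy of $\rho_0$ counts as one query. The rates are known and piecewise continuous, and $T\ge2$. The numbers $m$ and $n_c$, the sparsity, and $\max|\gamma_j(t)|$ are bounded by constants. Implied constants and degrees of polynomials may depend on these bounds, but not on $n$.

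**Main contributions.** We establish three results.

1. Stability does not suffice for efficient control, however close the constant $C>1$ is to one.
2. Stability does reduce the cost from exponential in $T$ to exponential in $\sqrt T$, which matches the lower bound.
3. Contractivity suffices for polynomial query complexity.

**Theorem 1.1 (main theorem).** *Under the standing assumptions, let $2/T\le\alpha\le T$, $0<\epsilon\le1$ and $1\le C\le e^T$. Consider the task of finding an $\epsilon$-stationary control with probability at least $2/3$.*

*(i) There is an absolute constant $c_1$ such that, if $T\ln C\ge c_1\log^2T$ and $\epsilon\le\sqrt\alpha/10$, then $\exp(\Omega(\sqrt{T\ln C}))$ queries are necessary for $C$-stable equations. This holds with one control, 1-sparse operators, rates in $[-2,2]$, and either of the following promises:*

- *(a) $m=6$, the rates are constant, only one is negative, and $\rho(t)$ is a density operator for all $t$ and $u$;*
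- *(b) $m=15$, and $\Phi_u(t,0)$ is a quantum channel for all $t$ and $u$.*

*(ii) If the equation is $C$-stable and $\rho(T)$ is a density operator for every $u$, then $\exp(O(\sqrt{T\ln C}))\operatorname{poly}(T/\epsilon)$ queries suffice.*

*(iii) If the equation is contractive, then $\operatorname{poly}(T/\epsilon)$ queries suffice.*

Parts (i) and (ii) match up to a constant factor in the exponent when $1/\epsilon$ is polynomial in $T$. We have not optimized this constant or the degrees of the polynomials. All three parts come from corresponding results on simulation.

**Techniques.**

- In Section 3, the dynamics draws a noisy labeled example of a hidden function, erases the random seed, and removes the noise by means of a negative rate. After the erasure, the whole round is a quantum channel, so norms do not accumulate from round to round. A query algorithm cannot imitate the round unless it sees the same example point twice. Longer rounds make this harder, while more rounds make guessing harder. Balancing the two gives the square root.

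- In Section 4, we cut time into windows of length $w$. The propagator of a window involves only exponentially many operator products in $w$. We learn how to combine them so that their cancellations occur coherently, at a cost that adds over windows. Only a factor of about $C$ per window multiplies, so the exponent is $O(w+(T/w)\ln C)$.

- In Section 5, we show that a contractive generator can violate complete positivity only through a term supported on constantly many basis states. The algorithm discovers those states when they matter and treats that term classically.

**Related work.** Li and Wang [5] studied the control problem for closed systems, and [1] extended it to Lindblad dynamics. Lindblad simulation takes a number of queries nearly linear in time [6, 7], and the optimal joint dependence on time and precision is now known [8, 9]. Non-Markovian dynamics can be simulated efficiently when a suitable Markovian embedding is supplied [10]. Here only the equation is supplied.

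Negative rates can be handled by quasiprobability sampling [11] or by weighted trajectories [12]. The overhead of these methods grows exponentially with the integrated negative rate. On our hard instances with fixed $C$, that overhead is what forces a stretched-exponential cost, and on general stable equations it can be $e^{\Theta(T)}$. For a *known* map, the cost of a signed implementation is governed by its diamond norm [13, 14]. Our algorithm approaches this cost for a map built from unknown operators. Exponential lower bounds for error mitigation [15] rest on an exponential loss of distinguishability, whose reversal stability excludes. We know of no earlier superpolynomial query lower bound, or general subexponential algorithm, for stable equations.

Several ingredients come from elsewhere. Grouping paths to cancel signs is the idea of multilevel blocking [16]. The dissipative clock follows Verstraete, Wolf and Cirac [17], and our projection step is the relaxation method for linear inequalities [18]. Formula (6) is of the kind developed by Timoney [19]. Lemma 5.2 is a sparse, finite-dimensional relative of the theorem that positive elementary operators on antiliminal $C^*$-algebras are completely positive [20]. Contractive equations also have a classical unraveling [21], which works with the full state vector.

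**Open questions.**

- Suppose the propagators are bounded by a fixed $C>1$ only in the induced trace norm. Our lower bound still applies. Does the upper bound?
- What is the optimal dependence on $m$ and on the sparsity?
- Is there a similar law for equations with memory kernels?

## 2 Preliminaries

### 2.1 Notations

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral, Frobenius and trace norms, and $|A|=(A^\dagger A)^{1/2}$. For superoperators, $\|\cdot\|_1$ is the induced trace norm and $\|\cdot\|_\diamond$ is the diamond norm. We abbreviate "completely positive" to CP. For a set $S$ of basis states, $\Pi_S$ is the projector onto their span.

If $\Theta_\pm$ are CP, then

$$
\|\Theta_+-\Theta_-\|_\diamond\le\|(\Theta_++\Theta_-)^\dagger(I)\|.\tag{3}
$$

Indeed, stack all their Kraus operators into a column $A$. The difference of the maps is conjugation by $A$, followed by multiplication by a diagonal sign matrix and a partial trace. The right side of (3) is $\|A\|^2$.

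### 2.2 Algorithmic tools

#### 2.2.1 Block-encodings and signed sampling

An input operator divided by its sparsity has a block-encoding that uses $O(1)$ queries, to arbitrary accuracy. Block-encodings can be multiplied and linearly combined. If $A$ is block-encoded, a real even or odd polynomial of degree $d$, bounded by one on $[-1,1]$, can be applied to its singular values with $O(d)$ calls and normalization one [22]. An even polynomial gives a function of $|A|$. By Jackson's approximation theorem, an even or odd $\Lambda$-Lipschitz function bounded by one can therefore be applied with error $\zeta$ using $O(1+\Lambda/\zeta)$ calls.

A *signed sampler* is a circuit that outputs a state and a sign in $\{+1,-1,0\}$. Let $\sigma_\pm$ be the subnormalized states accompanying the signs $\pm1$. The sampler *represents* $\rho=W(\sigma_+-\sigma_-)$ *with weight* $W$. Hadamard tests then estimate $\operatorname{tr}(\mathscr O\rho)$ within $\epsilon$ using $O(W^2/\epsilon^2)$ runs.

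A *signed instrument* is such a circuit with a quantum input. It induces the map $\mathcal I=\mathcal I_+-\mathcal I_-$. Appending it to a sampler and multiplying the signs gives a sampler for $\mathcal I(\rho)$ with the same weight.

#### 2.2.2 Query lower bounds

We use three known facts about $q$-query quantum algorithms.

**Lemma 2.1 (hybrid argument [23]).** *Suppose two classical oracles differ only on a set $B$. Run an algorithm with the first oracle, and let $w$ be the probability that measuring a uniformly chosen query gives an input in $B$. The output distributions under the two oracles have total variation distance at most $2q\sqrt w$.*

**Lemma 2.2 (Zhandry [24]).** *The advantage in distinguishing a random permutation of an $M$-element set from a random function on that set, with forward queries, is $O(q^3/M)$.*

**Lemma 2.3 (small-range distributions [25]).** *Let $\mathsf D$ be any distribution on a finite set. One oracle has independent entries drawn from $\mathsf D$. Another is formed by drawing $r$ samples from $\mathsf D$ and assigning a uniformly chosen sample to each input independently. The advantage in distinguishing them is $O(q^3/r)$.*

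## 3 A lower bound for stable master equations

This section proves the following theorem.

**Theorem 3.1.** *Suppose $c_1\log^2T\le T\ln C\le T^2$. For each of the promises (a) and (b), there is a family of $C$-stable equations satisfying it, with no Hamiltonian, 1-sparse operators, rates in $[-2,2]$, and $|\operatorname{tr}(\mathscr O\rho(T))|\ge1/4$. Determining the sign of this expectation with probability $2/3$ requires $\exp(\Omega(\sqrt{T\ln C}))$ queries.*

### 3.1 High-level overview of the construction

The channel that flips a bit with probability $p<1/2$ has the inverse

$$
\rho\mapsto(1+\eta)\rho-\eta X\rho X,\qquad \eta=\frac p{1-2p}.\tag{4}
$$

Our oracle maps a seed to a pair $(x,F(x)\oplus e)$, where $F$ is hidden and $e$ is bit-flip noise. Once a uniform seed has been used and erased, (4) removes the noise exactly. Repeating this round produces many correct pairs $(x,F(x))$, and the observable reveals a hidden sign only on a list of correct pairs.

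### 3.2 Detailed constructions

**Parameters.** Put

$$
\lambda=\min\{\ln C,10^{-4}T\},\qquad \nu=\lceil\sqrt{T\lambda}\rceil,\qquad g=\lceil\lambda\rceil .
$$

Let $p$ be the largest integer power of two not exceeding $\lambda/(4g)$, and define $\eta$ by (4). Then

$$
p\le\tfrac14,\qquad pg\ge\lambda/8,\qquad (1+2\eta)^g=(1-2p)^{-g}\le e^{4pg}\le e^\lambda .\tag{5}
$$

For large $c_1$, the hypothesis makes $T$ large and gives $\nu\ge3\log_2T$. We also have $g\le\nu$ and $g\log_2(1/p)\le4\nu$. For the last inequality, note that $p\ge1/8$ if $\lambda\ge1$, while $g=1$ and $1/p\le8T$ otherwise.

Let $N$ be the least power of two that is at least $10\nu+g+2$, and let $k=\lfloor T/(2N)\rfloor$. Since $N\le26\nu$, we have $k\ge1$, $k=\Theta(T/\nu)$, and $pgk=\Omega(\nu)$.

**The oracle.** Since $p$ is a power of two, a fixed map turns a uniform seed $z\in\{0,1\}^{5\nu}$ into a uniform $x(z)\in\{0,1\}^\nu$ and an independent string $e(z)$ of $g$ independent Bernoulli$(p)$ bits. For a function $F:\{0,1\}^\nu\to\{0,1\}^g$ and a permutation $\pi$ of the seeds, define

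$$
Q_F(z)=\big(x(z),\,F(x(z))\oplus e(z)\big),\qquad Q=Q_F\circ\pi .
$$

**The dynamics.** The system consists of a clock in $\mathbb Z_N$, a seed register, and a cyclic tape of $4k+5$ cells of $\nu+g$ qubits each. It has $n_0=O(T)$ qubits and starts in the all-zero state. One *round* consists of $N$ steps:

1. In $5\nu$ steps, completely depolarize the seed qubits one at a time.
2. In one step, XOR $Q(z)$ into cell $0$.
3. In $5\nu$ steps, depolarize the seed qubits again.
4. In $g$ *correction steps*, apply (4) to the label qubits of cell $0$ one at a time.
5. Idle until the last step, which moves every cell $i$ to position $i+1$.

For a step $t$ other than a correction and $\sigma\in\{I,X,Y,Z\}$, define a unitary $U_{t,\sigma}$. In a depolarizing step it is $\sigma$ on the relevant qubit. Otherwise it is the unitary of that step, independent of $\sigma$. For a correction step, let $X_t$ flip the relevant label qubit. The six jump operators are

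$$
L_\sigma=\sum_{t\text{ not a correction}}|t{+}1\rangle\langle t|\otimes U_{t,\sigma},
$$

$$
L_+=\sum_{t\text{ a correction}}|t{+}1\rangle\langle t|\otimes I,\qquad
L_-=\sum_{t\text{ a correction}}|t{+}1\rangle\langle t|\otimes X_t .
$$

Their rates are $\gamma_\sigma=1/4$, $\gamma_+=1+\eta$ and $\gamma_-=-\eta$. They are 1-sparse contractions, and each of their oracles can be implemented with $O(1)$ queries to $Q$.

Put $\mathcal E(\rho)=\sum_j\gamma_jL_j\rho L_j^\dagger$. We have $\sum_j\gamma_jL_j^\dagger L_j=\sum_j\gamma_jL_jL_j^\dagger=I$. Hence $\mathcal L=\mathcal E-\mathrm{id}$, $\mathcal L(I)=0$, and

$$
e^{t\mathcal L}=\sum_{r\ge0}e^{-t}\frac{t^r}{r!}\,\mathcal E^r .
$$

On a definite clock value, $\mathcal E$ performs one step and advances the clock.

**Lemma 3.2.** *For all $t\ge0$, $\|e^{t\mathcal L}\|_\diamond\le e^\lambda$, and $e^{t\mathcal L}(\rho_0)$ is a density operator.*

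*Proof.* We first show that every initial segment of a round is a channel. This is clear up to the end of item 3. Items 1–3 together replace the seed by the maximally mixed state and XOR an independent random pair $(x,F(x)\oplus e)$ into cell $0$. This equals the channel that XORs in $(x,F(x))$, followed by $g$ bit-flip channels. The correction steps cancel these one at a time, which proves the claim. In particular, every $\mathcal E^r(\rho_0)$ is a density operator.

It remains to show that $\|\mathcal E^r\|_\diamond\le(1+2\eta)^g$ for all $r$.

Suppose $r\le N$. Let $\bar{\mathcal E}$ be the CP map obtained by replacing $\gamma_-$ with $+\eta$. Its adjoint sends $|t{+}1\rangle\langle t{+}1|\otimes I$ to $|t\rangle\langle t|\otimes I$, multiplied by $1+2\eta$ if $t$ is a correction step. Any $N$ consecutive steps contain $g$ corrections. Expanding $\mathcal E^r$ into signed CP terms and applying (3) gives the bound.

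Suppose $r>N$. The map $\mathcal E$ annihilates a clock block $|t\rangle\langle t'|$ if exactly one of $t,t'$ is a correction step. Otherwise it sends that block to $|t{+}1\rangle\langle t'{+}1|$. The correction steps form a nonempty proper interval of $\mathbb Z_N$, so every off-diagonal block is annihilated within $N$ steps. We may therefore measure the clock first. For each outcome, the evolution consists of the rest of the current round, of norm at most $(1+2\eta)^g$, followed by complete rounds and an initial segment. The latter are channels.

Averaging over $r$ and using (5) completes the proof. ∎

**The observable.** A *valid list* consists of $k$ pairs $(x_i,F(x_i))$ with distinct $x_i$. Let $\Pi_F$ project onto the basis states in which cells $1,\dots,k$ hold a valid list. Set $\mathscr O=\theta\,\Pi_F$, where $\theta\in\{\pm1\}$. Its location oracle always returns the diagonal position.

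With probability at least $1-4/T$, a Poisson variable of mean $T$ lies in $[T/2,2T]$. The number of completed rounds is then between $k$ and $4k+3$, so no cell has been reused. Cells $1,\dots,k$ hold independent pairs $(x,F(x))$, whose first components are distinct except with probability $k^22^{-\nu}\le1/T$. Hence $\operatorname{tr}(\Pi_F\rho(T))\ge3/4$. These instances satisfy promise (a).

**Making the evolution a channel.** For promise (b), carry out the construction with a shorter time $T'=T/c_2$, where $c_2$ is a large constant, and take $c_1$ correspondingly larger. Add a flag qubit. Let $\mathcal F$ completely depolarize the flag. Let $\mathcal R$ measure the flag, replace the first of the other $n_0$ qubits, and cyclically shift those qubits. The replacement state is $|0\rangle$ if the flag is $0$, and $I/2$ if it is $1$.

The Lindbladians $\mathcal F-\mathrm{id}$ and $\mathcal R-\mathrm{id}$ have three and six 1-sparse jump operators, respectively. Run $\mathcal F-\mathrm{id}$, then $\mathcal R-\mathrm{id}$, then $\mathcal F-\mathrm{id}$, each for time $(T-T')/3$. Then run $\mathcal L$ for time $T'$.

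If each preparatory phase applies its channel at least $n_0$ times, every input is replaced by

$$
\rho_*=\frac I2\otimes\frac12\Big(|0\rangle\langle0|^{\otimes n_0}+\frac{I}{2^{n_0}}\Big).
$$

Since $n_0+\lambda=O(T')$, the Poisson tail bound shows that, for large $c_2$, the preparation is within $e^{-\lambda}2^{-4n_0}$ of this replacement channel in diamond norm.

By Lemma 3.2 and $\mathcal L(I)=0$, the state evolved from $\rho_*$ is always at least $2^{-n_0-2}I$. At any time after the preparation, the unnormalized Choi matrix of $\Phi(t,0)$ is thus at least

$$
\big(2^{-n_0-2}-2^{n_0+1}\,2^{-4n_0}\big)I\succeq0 .
$$

So $\Phi(t,0)$ is a channel for all $t$. Every propagator is a channel followed by some $e^{s\mathcal L}$, so the equation is $C$-stable. Finally, $\operatorname{tr}(\Pi_F\rho(T))\ge3/8-2^{-4n_0}\ge1/4$.

**Complexity analysis.** Choose $F$, $\pi$ and $\theta$ independently and uniformly.

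**Lemma 3.3.** *An algorithm making $q\ge1$ queries to $Q$ outputs a valid list with probability at most $O(q^32^{-\nu/3})+e^{-pgk}$.*

*Proof.* Fix $F$, so that validity is a fixed property of the output. By Lemma 2.2, replacing $\pi$ with a random function changes the success probability by $O(q^32^{-5\nu})$. The entries of $Q$ are now independent noisy examples of $F$. By Lemma 2.3, at a further cost of $O(q^3/r)$, the algorithm can be simulated from $r=\lceil2^{\nu/3}\rceil$ classical examples.

Now average over $F$. The examples have distinct first components except with probability $r^22^{-\nu}=O(2^{-\nu/3})$. Given examples with distinct first components, the bits of $F$ are independent, and neither value of any bit has probability above $1-p$. A valid list specifies $gk$ different bits correctly. This has probability at most $(1-p)^{gk}$. ∎

*Proof of Theorem 3.1.* Suppose an algorithm finds $\theta$ with probability $2/3$ using $q$ queries. If we replace $\mathscr O$ by zero, it succeeds with probability $1/2$. The two value oracles differ only at basis states containing a valid list. By Lemma 2.1 and Jensen's inequality, measuring a random query in the run with $\mathscr O=0$ produces a valid list with probability at least $1/(144q^2)$.

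That run needs only $O(q)$ queries to $Q$. Lemma 3.3 gives

$$
\frac1{144q^2}\le O(q^32^{-\nu/3})+e^{-pgk}.
$$

Since $pgk=\Omega(\nu)$, we conclude that $q=\exp(\Omega(\nu))=\exp(\Omega(\sqrt{T\ln C}))$. ∎

## 4 Simulating stable master equations

For a given control $u$, put $\tau=T+\sum_\beta\int_0^T|u_\beta(t)|\,dt$.

**Theorem 4.1.** *Under the standing assumptions, let (1) be $C$-stable, where $1\le C\le e^T$. For $0<\epsilon\le1$, one can estimate $J(u)$ within $\epsilon$, with probability at least $2/3$, using $\exp(O(\sqrt{\tau\ln C}))\operatorname{poly}(\tau/\epsilon)$ queries.*

### 4.1 High-level overview of the simulation algorithm

Let $K_1,\dots,K_D$ be operators with block-encodings of normalization one. For a Hermitian $D\times D$ matrix $c$, write

$$
\Theta_c(\rho)=\sum_{a,b}c_{ab}K_a\rho K_b^\dagger .
$$

Every matrix $P\succeq\pm c$ gives an exact decomposition $\Theta_c=\Theta_{(P+c)/2}-\Theta_{(P-c)/2}$ into CP maps. If also $\Theta_P^\dagger(I)\preceq\kappa I$, then $\Theta_c/\kappa$ is induced by a signed instrument.

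The last condition concerns an unknown operator of exponential dimension, and we cannot check it. We need it only on the states that the simulation visits. We therefore try a candidate $P$. If it fails noticeably, the failure produces a state that witnesses the violation, and we use that state to improve $P$.

### 4.2 Detailed constructions

For a density operator $\omega$ with purification $|\psi\rangle$, define

$$
\|\Theta\|_\omega=\big\|(\Theta\otimes\mathrm{id})(|\psi\rangle\langle\psi|)\big\|_1\le\|\Theta\|_\diamond,\qquad G(\omega)_{ba}=\operatorname{tr}(K_b^\dagger K_a\omega).
$$

Let $V$ be the matrix with columns $(K_a\otimes I)|\psi\rangle$. Then $V^\dagger V=G(\omega)$ and $(\Theta_c\otimes\mathrm{id})(|\psi\rangle\langle\psi|)=VcV^\dagger$. Thus $G(\omega)\succeq0$, its trace is at most $D$, and

$$
\|\Theta_c\|_\omega=\big\|G(\omega)^{1/2}c\,G(\omega)^{1/2}\big\|_1,\qquad \operatorname{tr}\big(\Theta_P^\dagger(I)\omega\big)=\operatorname{tr}\big(PG(\omega)\big).\tag{6}
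$$

We first show that a good decomposition exists with moderate coefficients, even when the $K_a$ are nearly dependent.

**Lemma 4.2.** *Let $R\ge\kappa\ge1$, $0<\delta<1$ and $\|c\|_1\le R$. Suppose $\|\Theta_c\|_\omega\le\kappa-\delta$ on a nonempty compact convex set $\Omega$ of states. Then some $P\succeq\pm c$ satisfies*

$$
\operatorname{tr}P\le B:=144DR^3/\delta^2,\qquad \operatorname{tr}\big(PG(\omega)\big)\le\kappa-3\delta/4\quad\text{for all }\omega\in\Omega .
$$

*Proof.* Fix $\omega$. Put $\zeta=\delta/(12R\sqrt D)$ and $\Gamma=(G(\omega)+\zeta^2I)^{1/2}$. Since $\|\Gamma-G(\omega)^{1/2}\|\le\zeta$, formula (6) gives

$$
\|\Gamma c\Gamma\|_1\le\kappa-\delta+R(2\zeta\sqrt D+\zeta^2)\le\kappa-3\delta/4 .
$$

The matrix $P_\omega=\Gamma^{-1}|\Gamma c\Gamma|\Gamma^{-1}$ satisfies $P_\omega\succeq\pm c$ and

$$
\operatorname{tr}\big(P_\omega G(\omega)\big)+\zeta^2\operatorname{tr}P_\omega=\|\Gamma c\Gamma\|_1 .
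$$

Hence it meets both bounds for this $\omega$. Apply the minimax theorem to the bilinear function $\operatorname{tr}(PG(\omega))$ on $\{P\succeq\pm c,\ \operatorname{tr}P\le B\}\times\Omega$. ∎

The next lemma is the main subroutine. It allows a choice of $c$, which will be needed in Section 5.

**Lemma 4.3.** *Let $R\ge\kappa\ge1$ and $0<\delta<1$. Let $\mathcal C$ be a known, nonempty, compact convex set of Hermitian matrices of trace norm at most $R$, and let a signed sampler produce $\sigma_\pm$. An algorithm making $\operatorname{poly}(D,R,1/\delta)$ calls to the sampler and the block-encodings returns, except with probability $\delta$, one of the following.*

1. *A matrix $c\in\mathcal C$ and a signed instrument $\mathcal I$ such that*
$$\big\|(\mathcal I-\Theta_c/\kappa)(\sigma_+-\sigma_-)\big\|_1\le\delta .$$
*The instrument uses polynomially many block-encoding calls and never calls the sampler.*

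2. *A polynomially long list of states, each preparable to inverse-polynomial accuracy with polynomially many calls. For every $c\in\mathcal C$, some mixture $\omega$ of these states has $\|\Theta_c\|_\omega>\kappa-\delta$.*

*Proof.* Put $\sigma=\sigma_++\sigma_-$. We maintain a point in the compact convex set

$$
\mathcal X=\{(c,P):c\in\mathcal C,\ P\succeq\pm c,\ \operatorname{tr}P\le B\}.
$$

This set contains $(c,|c|)$ for each $c\in\mathcal C$, and its squared Frobenius diameter is at most $8B^2$.

*Testing a point.* Diagonalizing $(P\pm c)/(2\kappa)$ expresses the Kraus operators of the two corresponding CP maps as known combinations of the $K_a$. Stack them into a column $A$, so that $A^\dagger A=\Theta_P^\dagger(I)/\kappa$. There are at most $2D^2$ coefficients, each of size at most $\sqrt B$. Thus $A/\beta$ has a block-encoding, where $\beta=2D^2\sqrt B$.

Let $\bar A$ be $A$ with all singular values above one replaced by one. Put

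$$
E=|A-\bar A|=(|A|-I)_+,\qquad e=\operatorname{tr}(E^2\sigma).
$$

By Section 2.2.1, both $\bar A$ and $E/\beta$ have block-encodings with any inverse-polynomial error at polynomial cost. The number of times we use them does not depend on that error. We can therefore make its total effect negligible, and we analyze the test as if they were exact.

Estimate $e$ well enough to conclude that $e\le\delta^2/64$ or that $e\ge\delta^2/128$. In the first case, Cauchy–Schwarz gives

$$
\sum_\pm\big\|A\sigma_\pm A^\dagger-\bar A\sigma_\pm\bar A^\dagger\big\|_1\le2\sqrt e+e\le\delta/2 .
$$

Define $\mathcal I$ by applying the block-encoding of $\bar A$. If its ancillas indicate failure, output sign $0$. Otherwise measure the Kraus index and output its sign. The remaining $\delta/2$ covers the implementation error, and we have outcome 1.

*Updating the point.* In the second case, add $\omega=E\sigma E/e$ to the list. One attempt prepares this state with probability $e/\beta^2$. It is supported where $|A|>1$, so $\operatorname{tr}(PG(\omega))\ge\kappa$. Use Hadamard tests to find a Hermitian $\hat G$ with $\|\hat G-G(\omega)\|\le\delta/(8B)$. Replace $(c,P)$ by its Frobenius projection onto

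$$
\{(c',P')\in\mathcal X:\operatorname{tr}(P'\hat G)\le\kappa-\delta/2\}.\tag{7}
$$

Return the list if this set is empty, or once more than $512B^2D^2/\delta^2$ updates have been made. Repetition makes all estimates simultaneously correct with the required probability.

*Correctness of outcome 2.* Suppose some $c^*\in\mathcal C$ has $\|\Theta_{c^*}\|_\omega\le\kappa-\delta$ on the convex hull of the returned list. Lemma 4.2 gives a matrix $P^*$ such that $(c^*,P^*)$ belongs to every set (7). In particular, none of them is empty.

Before each update, $\operatorname{tr}(P\hat G)\ge\kappa-\delta/8$ and $\|\hat G\|_F\le2D$. The update therefore moves the point by at least $\delta/(8D)$. Projection onto a convex set containing $(c^*,P^*)$ reduces the squared distance to that point by at least the squared length of the move. There can thus be at most $512B^2D^2/\delta^2$ updates, a contradiction. ∎

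**Complexity analysis.** *Proof of Theorem 4.1.* As in the time rescaling of [1], cut $[0,T]$ into $k=\lceil\tau/w\rceil$ windows such that

$$
\int_{\text{window}}\Big(1+\sum_\beta|u_\beta(t)|\Big)\,dt\le w .\tag{8}
$$

Let $\Phi_1,\dots,\Phi_k$ be their propagators. Choose

$$
w=\max\{1,\sqrt{\tau\ln C}\},\qquad \kappa=C(1+1/k),\qquad \delta=\frac{\epsilon}{20kC\kappa^k}.
$$

The generator is a known combination of $O(1)$ maps $\rho\mapsto K\rho K'^\dagger$, where $K$ and $K'$ are products of at most two normalized input operators or their adjoints. The absolute values of the coefficients integrate to $O(w)$ over a window. Truncating the Dyson series at order $r=O(w+\log(1/\delta))$ thus approximates $\Phi_i$ within $\delta$ in diamond norm. The truncation has the form $\Theta_c$, where the $K_a$ are the $D=e^{O(r)}$ words of length at most $2r$. The matrix $c$ is known and Hermitian, and $\|c\|_1\le e^{O(w)}$.

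Suppose we have a sampler representing $\rho_{i-1}$ with weight $\kappa^{i-1}$. Apply Lemma 4.3 with $\mathcal C=\{c\}$. Outcome 2 is impossible, since $\|\Theta_c\|_\diamond\le C+\delta\le\kappa-\delta$. Appending the resulting instrument gives a sampler for $\rho_i=\kappa\,\mathcal I(\rho_{i-1})$ with weight $\kappa^i$, and

$$
\|\rho_i-\Phi_i(\rho_{i-1})\|_1\le2\kappa^i\delta .
$$

Propagating these errors with the exact dynamics gives $\|\rho_k-\rho(T)\|_1\le2kC\kappa^k\delta=\epsilon/10$. We finish with $O(\kappa^{2k}/\epsilon^2)$ runs of the last sampler.

One run of a sampler calls each earlier instrument once. The total number of queries is therefore

$$
\operatorname{poly}(k,e^w,1/\delta)=\exp\big(O(w+k\ln C)\big)\operatorname{poly}(\tau/\epsilon).
$$

Since $\ln C\le\tau$, we have $k\ln C\le2\sqrt{\tau\ln C}$, and the theorem follows. ∎

## 5 Simulating contractive master equations

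A contractive equation need not be 1-stable. For example, a generator may transpose a two-level block of the state at a constant rate. Theorem 4.1 therefore does not give a polynomial bound here, and we use sparsity to obtain one.

**Theorem 5.1.** *Under the standing assumptions, let (1) be contractive. For $0<\epsilon\le1$, one can estimate $J(u)$ within $\epsilon$, with probability at least $2/3$, using $\operatorname{poly}(\tau/\epsilon)$ queries.*

We may assume that the dimension exceeds any chosen constant, since otherwise we can read the operators and estimate $\rho_0$ directly.

### 5.1 The structure of the generator

**Lemma 5.2.** *For a contractive equation there is a set $S$ of $O(1)$ basis states with the following property. Let $\mathcal G=\int\mathcal L_u(t)\,dt$ over a window satisfying (8). There is a positive map $\Xi$ such that:*

1. *$\Xi$ is a linear combination of the maps $\rho\mapsto L_j\rho L_l^\dagger$, where $0\le j,l\le m$ and $L_0=I$;*
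2. *$\Xi(\rho)=\Pi_S\Xi(\Pi_S\rho\Pi_S)\Pi_S$ and $\|\Xi\|_\diamond=O(w)$;*
3. *$e^{\mathcal G-\Xi}$ is CP and does not increase the trace.*

*Proof.* For vectors $a,b$, put $\phi(a,b)=(\langle a|L_j|b\rangle)_{j=0}^m$. Let $X$ be the set of all these vectors and $V$ its span. For a set $S$ of basis states, let $Z(S)$ be the span of the $\phi(r,s)$ over basis states with $(r,s)\notin S\times S$.

*Choosing $S$.* Call two basis states adjacent if they are equal or are joined by a nonzero entry of some $L_j$. This graph has bounded degree. Start with $S=\emptyset$. Take a maximal family of pairs $(r_i,s_i)$ whose vectors $\phi(r_i,s_i)$ are linearly independent, and such that no member of a pair is adjacent to $S$ or to a member of another pair. If these vectors span $Z(S)$, stop.

Otherwise, let $S^+$ contain all states within distance two of $S$ or of the chosen pairs. Any pair outside $S^+\times S^+$ with a nonzero vector satisfies the nonadjacency conditions. By maximality, $Z(S^+)$ lies in the span of the family, so $\dim Z(S^+)<\dim Z(S)$. Replace $S$ by $S^+$ and repeat. This happens at most $m+1$ times, so the final set has size $O(1)$.

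Write $Z=Z(S)$. For all $a,b$, we have $\phi(a,b)-\phi(\Pi_Sa,\Pi_Sb)\in Z$. For $a,b$ supported on $S$, nonadjacency gives

$$
\phi\Big(a+\sum_i|r_i\rangle,\ b+\sum_iz_i|s_i\rangle\Big)=\phi(a,b)+\sum_iz_i\,\phi(r_i,s_i).
$$

Together these facts show that $X+Z=X$.

*Defining $\Xi$.* Let $\bar\gamma_j$ be the rates integrated over the window, and put $q(\phi)=\sum_{j\ge1}\bar\gamma_j|\phi_j|^2$. Write $X_0,V_0,Z_0$ for the intersections of $X,V,Z$ with $\{\phi_0=0\}$. If $a\perp b$, then $\langle a|\Phi_u(t+h,t)(|b\rangle\langle b|)|a\rangle$ is nonnegative and vanishes at $h=0$. Differentiating in $h$ and integrating over $t$ shows that $q\ge0$ on $X_0$.

Choose $s\notin S$. The vector $z^*=\phi(s,s)$ lies in $Z$ and has $z_0^*=1$. The projection $\varpi(\phi)=\phi-\phi_0z^*$ maps $V$ onto $V_0$, $X$ into $X_0$, and $Z$ into $Z_0$. In particular, $X_0$ spans $V_0$.

Since $X_0+Z_0=X_0$, the form $q$ is positive semidefinite on $Z_0$. If $z\in Z_0$ and $q(z)=0$, then $z$ is $q$-orthogonal to every $\phi\in X_0$. Otherwise $q(\phi+tz)$ would be negative for some $t\in\mathbb C$. Thus $z$ is $q$-orthogonal to all of $V_0$. It follows that the Schur complement

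$$
\bar q(\phi)=\min_{z\in Z_0}q\big(\varpi(\phi)+z\big)
$$

is a well-defined Hermitian form on $V$. It is invariant under translation by $Z$ and nonnegative on $X$. Moreover, $q-\bar q\ge0$ on $V_0$.

Extend it to a Hermitian form $\sum_{j,l}h_{jl}\phi_j\overline{\phi_l}$ on $\mathbb C^{m+1}$, and define $\Xi(\rho)=\sum_{j,l}h_{jl}L_j\rho L_l^\dagger$. Then

$$
\langle a|\Xi(|b\rangle\langle b|)|a\rangle=\bar q\big(\phi(a,b)\big).\tag{9}
$$

So $\Xi$ is positive, and invariance under $Z$ gives the support claim. For unit $a,b$, the value (9) is at most $q(\varpi(\phi(a,b)))\le4\sum_j|\bar\gamma_j|$. Since $|S|=O(1)$, this gives $\|\Xi\|_\diamond=O(w)$.

*The remainder.* On $V$, the form $q-\bar q$ equals the positive semidefinite form $(q-\bar q)\circ\varpi$ plus $2\operatorname{Re}(\overline{\phi_0}\,l(\phi))$ for some linear functional $l$. A superoperator is determined by the matrix elements on the left of (9). Hence

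$$
(\mathcal G-\Xi)(\rho)=\sum_iA_i\rho A_i^\dagger+M\rho+\rho M^\dagger
$$

for some operators $A_i,M$. By the Lie product formula, this generates CP maps. They do not increase the trace, because $\operatorname{tr}(\mathcal G-\Xi)(\rho)=-\operatorname{tr}\Xi(\rho)\le0$ for $\rho\succeq0$. ∎

### 5.2 The simulation algorithm

*Proof of Theorem 5.1.* Use the windows (8), taking $w$ to be a small constant times $\epsilon/\tau$. Then $k=\lceil\tau/w\rceil$, and $kw^2$ is a small multiple of $\epsilon$. By Lemma 5.2, we can arrange that in every window

$$
\|\Phi_i-\mathrm{id}-\mathcal G\|_\diamond\le\frac\epsilon{10k},\qquad
\|\mathrm{id}+\mathcal G-\Xi\|_\diamond\le1+\frac1{10k},\qquad \|\Xi\|_\diamond\le1 .\tag{10}
$$

Put $\kappa=1+1/k$ and $\delta=\epsilon/(100k^2)$. Suppose a sampler represents $\rho_{i-1}$ with weight $W_{i-1}$, and $\|\rho_{i-1}\|_1\le2$. Initially $W_0=1$.

*Finding the exceptional states.* The algorithm knows neither $S$ nor $\Xi$. In each window it maintains an explicit set $S'$, initially empty. Use the location oracles to list $S'$ and its neighbors, forming a set $S''$. Apply Lemma 4.3 to the family of maps

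$$
\mathrm{id}+\mathcal G-\Xi',
$$

where $\Xi'$ ranges over the Hermiticity-preserving maps with $\|\Xi'\|_\diamond\le1$ that read only the block $S'\times S'$ and write only to $S''\times S''$. Take as the $K_a$ the words occurring in $\mathrm{id}+\mathcal G$, together with the matrix units $|r\rangle\langle s|$ for $r\in S''$ and $s\in S'$. The coefficient matrix of $\Xi'$ is its Choi matrix, of trace norm at most $|S'|$. Thus $\mathcal C$ is a known compact convex set, and $D$ and $R$ are polynomial in $|S'|+1$.

Suppose outcome 2 occurs. By item 1 of Lemma 5.2, the choice $\Xi'(\rho)=\Xi(\Pi_{S'}\rho\Pi_{S'})$ is allowed. For some mixture $\omega$ of the returned states, (10) and item 2 give

$$
1+\frac1{2k}<\|\mathrm{id}+\mathcal G-\Xi'\|_\omega\le1+\frac1{10k}+2\sqrt{\operatorname{tr}(\Pi_{S\setminus S'}\omega)} .
$$

Some returned state therefore has weight at least $1/(25k^2)$ on $S\setminus S'$. Measure every returned state $O(k^2\log k)$ times in the computational basis, add all outcomes to $S'$, and apply Lemma 4.3 again.

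With high probability, each repetition adds a new element of $S$. After at most $|S|=O(1)$ repetitions, we obtain outcome 1. Each repetition enlarges $|S'|$ to at most a polynomial in its previous size and $1/\delta$, so the total cost remains polynomial.

*Advancing the state.* We now have an instrument $\mathcal I$ and an explicit map $\Xi'$. Estimate the entries of $\rho_{i-1}$ on $S'\times S'$, and compute a Hermitian matrix $\xi_i$ on $S''$ with $\|\xi_i-\Xi'(\rho_{i-1})\|_1\le\delta$. Define

$$
\rho_i=\kappa\,\mathcal I(\rho_{i-1})+\xi_i,\qquad W_i=\kappa W_{i-1}+\|\xi_i\|_1 .
$$

With probability $\kappa W_{i-1}/W_i$, the new sampler runs the old sampler followed by $\mathcal I$. Otherwise it chooses an eigenvector of $\xi_i$ with probability proportional to the absolute value of its eigenvalue, and outputs that vector with the sign of the eigenvalue. This represents $\rho_i$ with weight $W_i$.

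Since $\|\xi_i\|_1\le3$, we have $W_i\le e(1+3k)\le11k$. The error introduced in one window is

$$
\|\rho_i-\Phi_i(\rho_{i-1})\|_1\le\frac{2\epsilon}{10k}+11k\delta+\delta\le\frac\epsilon{2k}.
$$

By contractivity, the accumulated error never exceeds $\epsilon/2$. This also gives $\|\rho_i\|_1\le2$ and closes the induction. There are $O(k)$ calls to Lemma 4.3, so the total failure probability is small. Each run of a sampler calls every earlier instrument at most once, and $O(k^2/\epsilon^2)$ runs of the last sampler estimate $J(u)$. ∎

## 6 The optimization algorithm

The optimization step needs only bounded propagators, as the derivative estimates of [1] suggest.

**Lemma 6.1.** *Under the standing assumptions, suppose that $\|\Phi_u(t,s)\|_1\le C$ and $|J(u)|\le1$ for all $u,s,t$, and that $\alpha\ge2/T$. An $\epsilon$-stationary control can be computed from $\operatorname{poly}(CT/\epsilon)$ estimates of $J$, each of accuracy $1/\operatorname{poly}(CT/\epsilon)$ and at a control with $\tau=O(T)$.*

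*Proof.* Put $\mathcal M_\beta=-i[\mu_\beta,\cdot\,]$. Duhamel's formula gives

$$
\nabla J(u)_\beta(t)=\operatorname{tr}\big(\mathscr O\,\Phi_u(T,t)\mathcal M_\beta\Phi_u(t,0)(\rho_0)\big)
$$

and $\|\Phi_u(t,s)-\Phi_v(t,s)\|_1\le2C^2\sum_\beta\int|u_\beta-v_\beta|$. Hence $\nabla J$ is $\ell$-Lipschitz in $L^2$, with $\ell=8n_cTC^3$.

Differentiating the gradient formula in $t$ replaces $\mathcal M_\beta$ by $[\mathcal M_\beta,\mathcal L_u(t)]$. The gradient thus has total variation $O(C^2\tau)$. Its averages over intervals of length $h$ approximate it within $O(C^2\tau\sqrt h)$ in $L^2$. These averages are directional derivatives of $J$, which finite differences approximate by the Lipschitz bound. When $\|u\|^2\le T$, estimates of the stated kind therefore give a function $\hat g$ with $\|\hat g-\nabla J(u)\|\le\epsilon/12$.

Starting from $u=0$, take the proximal gradient step

$$
u^+=\arg\max_v\big\{\langle\hat g,v\rangle-\ell\|v-u\|^2-\alpha\|v\|^2\big\},\qquad s=\|u^+-u\| .
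$$

The optimality condition and comparison with $v=u$ give, respectively,

$$
\|\nabla f(u^+)\|\le3\ell s+\frac\epsilon{12},\qquad f(u^+)\ge f(u)+\frac{\ell s^2}2-\frac{\epsilon s}{12}.
$$

If $s\le\epsilon/(4\ell)$, return $u^+$, which is $\epsilon$-stationary. Otherwise $f$ increases by at least $\epsilon^2/(96\ell)$, and we continue from $u^+$. Since $f(0)\ge-1$ and $f\le1$, there are $O(\ell/\epsilon^2)$ steps. Every iterate from which we continue satisfies $f(u)\ge-1$, and so $\|u\|^2\le2/\alpha\le T$. ∎

## 7 Proof of Main Theorem

*Proof of Theorem 1.1.* For part (i), take an instance from Theorem 3.1 and put $v=\operatorname{tr}(\mathscr O\rho(T))$, so that $1/4\le|v|\le1$. Add a qubit in the state $|0\rangle$. Let $\mu_1=\frac12\sqrt{\alpha/T}\,Y$ act on that qubit, and use the observable $X\otimes\mathscr O$. Every propagator is the old one tensored with a unitary channel. Stability and promise (a) or (b) therefore hold for every control.

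With $A=\sqrt{\alpha/T}\int_0^Tu(t)\,dt$, the objective is

$$
f(u)=v\sin A-\alpha\|u\|^2 .
$$

Its derivative along the constant function of unit norm is $\sqrt\alpha\,(v\cos A-2A)$. At an $\epsilon$-stationary control, we thus have $|v\cos A-2A|\le1/10$. This gives $|A|\le0.55$ and $|v|\cos A>1/5$, so $A$ has the sign of $v$. The output control therefore determines that sign, and Theorem 3.1 gives the lower bound.

For part (ii), the hypothesis on $\rho(T)$ gives $|J|\le1$. Apply Lemma 6.1, obtaining each estimate as the median of logarithmically many runs of Theorem 4.1. The factors $C^{O(1)}$ are absorbed into the exponential, because $\ln C\le\sqrt{T\ln C}$.

For part (iii), contractivity gives the hypotheses of Lemma 6.1 with $C=1$. Theorem 5.1 supplies the estimates in the same way. ∎
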